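\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Which Two-Frames Systems Have State-Independent Errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrau and Bonnabel proved that a two-frames system admits observers with state-independent error when its matrices and frame increments all commute with the group of frame changes. We replace these hypotheses with a necessary and sufficient condition. For a connected group, known frame increments and free additive inputs, the system embeds into a linear observed system on a Lie group if and only if its transition matrices, viewed as functions of the attitude, span a finite-dimensional space. A larger two-frames group then always suffices, whatever the output matrices. Otherwise, no smooth time-invariant error variable of finite dimension has state-independent propagation Jacobians. When the frame increments range over subgroups independently of the matrices, the condition reduces to a test on traces. As an application, 3D inertial navigation with an unbiased gyroscope, an unknown accelerometer bias and an unknown lever arm has an exactly autonomous error on $SE_{20}(3)$, at propagation and at update, under arbitrary rotations. With an unknown gyroscope bias, we prove that no such error exists.
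\end{abstract}

\section{Introduction}

The error of a linear observer obeys an equation in which the state does not appear, so that gains can be designed without knowing the trajectory. Invariant filtering \cite{BB17,BB19} extends this feature to linear observed systems on groups. For these systems: 1- the error propagates autonomously, and linearly in exponential coordinates; 2- the innovation is a function of the error, so the update is autonomous too; 3- the Jacobians of the invariant extended Kalman filter (IEKF) do not depend on the estimate.

Barrau and Bonnabel \cite{BB22} gave a systematic way to obtain these properties in navigation. They consider states made of an attitude, vectors of the fixed frame and vectors of the body frame. Their main result \cite[Thms.~6 and 7]{BB22} is that \emph{natural} two-frames systems are linear observed systems on the two-frames group (TFG). Being natural requires eight commutation relations: four on the vector dynamics, two on the outputs and two on the frame increments. These are restrictive in 3D, where an accelerometer bias or a lever arm violates them under general rotations, see also \cite{CBB}. A gyroscope bias falls outside the class altogether.

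Later work has classified the systems that are linear observed for the TFG law and its multi-frame extensions \cite{LS24}, and has proposed other groups that reduce the linearization error caused by biases \cite{For}. It is commonly stated that no group makes the biased inertial equations group affine, see e.g.\ \cite{Har}. We are not aware of a proof that allows for groups larger than the state space.

This leaves the following question: \emph{which two-frames systems have a state-independent error, if the group and the error variable may be chosen freely?} We answer it for the equations of \cite{BB22} with all eight commutation relations removed, assuming the group of frame changes is connected and the additive inputs are free. There are two cases. Either the system embeds into a linear observed system on a larger TFG, and properties 1 to 3 hold exactly. Or no smooth time-invariant error variable has state-independent propagation, even to first order. The accelerometer bias and the lever arm belong to the first case, at the price of a larger observer state. The method also shows that the gyroscope bias cannot be accommodated.

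Several earlier finiteness criteria are close to ours. Adding functions of the state until the dynamics closes is the classical immersion technique of Sontag \cite{Son} and Fliess and Kupka \cite{FK}, which our construction adapts to the TFG. Liu and Shen \cite{LS25} use immersion in the other direction, from systems that are already linear observed to linear time-varying ones. In continuous time, and under completeness and transitivity assumptions, finite dimensionality of the Lie algebra of a system characterizes equivalence to a linear system on a homogeneous space (Jouan \cite{Jou}) and the existence of a synchronous model (van Goor and Mahony \cite{vGM}). These two criteria concern the dynamics alone. Our construction also handles the outputs, and our converse assumes only a property of the Jacobians, in arbitrary dimension. Other generalizations of group affine dynamics appear in \cite{LS24b,WLG}.

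Section~\ref{sec:models} defines two-frames models and the finite type condition (Defs.~\ref{def:model} and \ref{def:finite}). Section~\ref{sec:lift} builds the larger group (Thm.~\ref{thm:lift}) and proves the converse (Thm.~\ref{thm:converse}), which gives our main result (Thm.~\ref{thm:main}). Section~\ref{sec:tests} explains how to check the condition (Thms.~\ref{thm:cases} and \ref{thm:trace}), and Section~\ref{sec:obs} derives the observers. Section~\ref{sec:appl} treats inertial navigation (Thms.~\ref{thm:ins} and \ref{thm:gyro}). Two proofs are deferred to an appendix.

\section{General two-frames systems}\label{sec:models}

\subsection{The class of two-frames models}

Throughout, $G$ is a connected Lie group acting linearly and smoothly on finite-dimensional real vector spaces $V$, $B$ and $\cY$. The state is $\chi=(R,x,X)\in\cX=G\times V\times B$. Here $R$ is the attitude, $x$ gathers the fixed-frame vectors and $X$ the body-frame vectors. The TFG of \cite{BB22} is $\cX$ with the law
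\begin{equation}\label{eq:tfg}
(R_1,x_1,X_1)(R_2,x_2,X_2)=(R_1R_2,\;x_1+R_1x_2,\;X_2+R_2^{-1}X_1).
\end{equation}

\underline{Notation}: All actions of $G$ are written as products. A linear map $H$ \emph{commutes with $G$} if $HR=RH$ for all $R\in G$. We let $w=(x,X)\in W=V\oplus B$ and $m=\dim W$. The canonical basis of $\RR^3$ is $\be_1,\be_2,\be_3$.

\medskip
We consider the dynamics and outputs of \cite{BB22}:
\begin{equation}\label{eq:dyn}
\boxed{\begin{aligned}
R_n&=O_nR_{n-1}\Omega_n,\\
x_n&=F_nx_{n-1}+d_n+R_{n-1}[C_nX_{n-1}+U_n],\\
X_n&=\Phi_nX_{n-1}+D_n+R_{n-1}^{-1}[\Gamma_nx_{n-1}+u_n],
\end{aligned}}
\end{equation}
\begin{equation}\label{eq:out}
\boxed{y=H^xx+R[H^XX+b]\qquad\text{or}\qquad Y=R^{-1}[b-H^xx]-H^XX.}
\end{equation}
The frame increments $O_n,\Omega_n\in G$, the matrices, the additive inputs $d_n,U_n\in V$, $D_n,u_n\in B$, and $b\in\cY$ are known. The data $H^x,H^X,b$ may depend on time. We call $y$ a fixed-frame output and $Y$ a body-frame output.

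The system is \emph{natural} when $F,C,\Phi,\Gamma,H^x,H^X$, the action of $O$ on $V$ and the action of $\Omega$ on $B$ all commute with $G$. We assume none of this.

\begin{dfn}[Two-frames model]\label{def:model}
A \emph{regime} is a tuple $\kappa=(O,\Omega,F,C,\Phi,\Gamma)$, and a \emph{model} is any nonempty set of regimes. A \emph{step} of the model is a map $\phi:\chi_{n-1}\mapsto\chi_n$ defined by \eqref{eq:dyn}, with a regime of the model and arbitrary additive inputs. The outputs of the model are all maps \eqref{eq:out}.
\end{dfn}

A step reads $\phi(R,w)=(\sigma_\kappa(R),\,M_\kappa(R)w+\mu(R))$, where
\[
\sigma_\kappa(R)=OR\Omega,\qquad
M_\kappa(R)=\begin{pmatrix}F&RC\\R^{-1}\Gamma&\Phi\end{pmatrix},\qquad
\mu(R)=\begin{pmatrix}d+RU\\D+R^{-1}u\end{pmatrix}.
\]

\begin{dfn}[Finite type]\label{def:finite}
The \emph{transition matrix} of length $n$ associated with regimes $\kappa_1,\dots,\kappa_n$ is the function on $G$
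\[
\boxed{\Psi(R)=M_{\kappa_n}(R_{n-1})\cdots M_{\kappa_1}(R_0),\qquad R_0=R,\quad R_k=\sigma_{\kappa_k}(R_{k-1}),}
\]
with $\Psi=I$ for $n=0$. A model is of \emph{finite type} if its transition matrices, of all lengths, span a finite-dimensional real space of functions.
\end{dfn}

A \emph{translate} of a function $f$ on $G$ is a function $R\mapsto f(PRQ)$ with $P,Q\in G$. The matrix coefficients of the finite-dimensional representations of $G$ span an algebra $\mathcal R$ that is stable under translation. It contains the entries of $R$ and $R^{-1}$ acting on $V,B,\cY$, hence those of every $\Psi$. Since the coefficients of a single representation span a space stable under translation,
\begin{equation}\label{eq:transl}
\text{the translates of a finite-dimensional subspace of $\mathcal R$ span a finite-dimensional space.}
\end{equation}

\subsection{Three notions of state independence}

Recall from \cite{BB19} that a map $\psi$ of a group to itself is \emph{group affine} if $\psi(\gamma_1\gamma_2)=\psi(\gamma_1)\psi(Id)^{-1}\psi(\gamma_2)$. Equivalently, $\gamma\mapsto\psi(Id)^{-1}\psi(\gamma)$ is a homomorphism. Our strongest notion asks that the system be part of a linear observed system on a group.

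\begin{dfn}[Lift]\label{def:lift}
A \emph{lift} of a model to a finite-dimensional Lie group $\cG$ is a smooth immersion $\iota:\cX\to\cG$ such that:
\begin{itemize}
\item for each step $\phi$, there is a smooth group affine map $\phi^+$ with $\iota\circ\phi=\phi^+\circ\iota$;
\item each output reads $y=\iota(\chi)\star b$ or $Y=\iota(\chi)^{-1}\star b$, for a smooth action $\star$ of $\cG$ on $\cY$.
\end{itemize}
\end{dfn}

The next two notions involve no group, and apply to any family of smooth steps on a manifold.

\begin{dfn}[Autonomous error]\label{def:error}
An \emph{error variable} is a smooth map $E(\hat\chi,\chi)$ from $\cX\times\cX$ to a finite-dimensional manifold, which is constant on the diagonal and whose differential in $\chi$ is injective there. It \emph{propagates autonomously} if, for each step $\phi$, there is a smooth map $\psi_\phi$ with $E(\phi(\hat\chi),\phi(\chi))=\psi_\phi(E(\hat\chi,\chi))$.
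\end{dfn}

\begin{dfn}[State-independent propagation Jacobians]\label{def:jac}
A family of steps has \emph{state-independent propagation Jacobians} if there are an integer $N$, injective linear maps $\theta(\chi):T_\chi\cX\to\RR^N$ depending smoothly on $\chi$, and a constant matrix $A_\phi$ for each step, such that
\begin{equation}\label{eq:jac}
\boxed{\theta(\phi(\chi))\,\mathrm D\phi(\chi)=A_\phi\,\theta(\chi)\quad\text{for all }\chi.}
\end{equation}
\end{dfn}

Thus $\theta(\chi)\delta\chi$ is the linearized error of an extended Kalman filter, possibly redundant, and $A_\phi$ is its propagation Jacobian. The maps $\iota$, $E$ and $\theta$ do not depend on time. Some such restriction is needed: with invertible dynamics, pulling both states back to the initial time always gives a constant error. We return to time-dependent errors in Section~\ref{sec:need}.

\subsection{A prototypical example: accelerometer bias and lever arm}

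Consider inertial navigation on a flat earth, with time step $\Delta t>0$, gravity $g$ parallel to $\be_3$, accelerometer reading $a_n$, and rotation increment $\Omega_n\in SO(3)$ given by an unbiased gyroscope:
\begin{equation}\label{eq:ins}
R_n=R_{n-1}\Omega_n,\qquad v_n=v_{n-1}+\Delta t\,\bigl(g+R_{n-1}(a_n+b^a)\bigr),\qquad p_n=p_{n-1}+\Delta t\,v_{n-1}.
\end{equation}
The bias $b^a$ and the lever arm $\ell$ of the aiding sensor are unknown constants of $\RR^3$. We measure either a GNSS position or the relative positions of known landmarks $r$:
\begin{equation}\label{eq:insout}
y=p+R\ell\qquad\text{or}\qquad Y=R^T(r-p)-\ell.
\end{equation}
This has the form \eqref{eq:dyn}, \eqref{eq:out} with $x=(v,p)$, $X=(b^a,\ell)$ and $\Gamma=0$. It is not natural, because $\Omega_n$ does not commute with $SO(3)$ on $B$ unless $\Omega_n=I$. We shall see that it is of finite type.

\section{The lifted two-frames group structure}\label{sec:lift}

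\subsection{Models of finite type as linear observed systems}

For a representation $V^+$ of $G$, let $G\ltimes V^+$ be the group with law $(R_1,z_1)(R_2,z_2)=(R_1R_2,z_1+R_1z_2)$. It is a TFG with no body-frame vector. For $G=SO(3)$ and $V^+=(\RR^3)^k$ it is $SE_k(3)$.

The idea is to adjoin whole vectors to the state, until each step only forms scalar combinations of them, up to the factor $O$ and to input terms. Such combinations automatically commute with $G$.

\begin{thm}\label{thm:lift}
For a model of finite type, there are a finite-dimensional representation $V^+$ of $G$ and a smooth map $z:\cX\to V^+$ with the following properties.
\begin{enumerate}
\item For each step $\phi$, there are $d^+,U^+\in V^+$ and a matrix $F^+$ commuting with $G$ such that
\begin{equation}\label{eq:lifted}
\boxed{z(\phi(\chi))=O\,[F^+z(\chi)+d^++RU^+].}
\end{equation}
\item For all matrices $H^x,H^X$, there is $H^+$ commuting with $G$ such that $H^xx+RH^XX=H^+z(\chi)$.
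\item The map $\iota(\chi)=(R,z(\chi))$ has a left inverse $\pi$, which is a Lie group homomorphism from $G\ltimes V^+$ onto the TFG \eqref{eq:tfg}.
\end{enumerate}
Moreover, $\iota$ is a lift of the model to $G\ltimes V^+$.
\end{thm}

\paragraph{Proof}
Let $Z=V\oplus B\oplus\cY$. For each pair $H=(H^x,H^X)$, define the $Z$-valued function
\[
f_H(\chi)=(x,\;RX,\;H^xx+RH^XX).
\]
For each step, define a linear operator on $Z$-valued functions by $T_\phi f=O^{-1}(f\circ\phi)$. Then
\begin{equation}\label{eq:words}
(T_{\phi_1}\cdots T_{\phi_n}f_H)(\chi_0)=O_1^{-1}\cdots O_n^{-1}f_H(\chi_n).
\end{equation}

We first show that the functions \eqref{eq:words} span a finite-dimensional space. By finite type and \eqref{eq:transl}, there is a finite-dimensional space $\mathcal S\subset\mathcal R$, stable under translation, that contains the constants, the entries of $R^{\pm1}$ on $Z$, and the entries of all transition matrices. If $\Psi_k$ is the transition matrix of $\kappa_{k+1},\dots,\kappa_n$, we have
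\[
w_n=\Psi_0(R_0)w_0+\sum_{k=1}^n\Psi_k(R_k)\mu_k(R_{k-1}).
\]
Each $R_k$ is of the form $PR_0Q$. So each component of \eqref{eq:words} is affine in $w_0$, with coefficients in the span of the products of three elements of $\mathcal S$. This span is finite-dimensional and does not depend on $n$, on the steps or on $H$.

Let $\cE_0$ be the space of functions $\chi\mapsto c+Rc'$ with $c,c'\in Z$. It is stable under $T_\phi$, since $T_\phi(c+Rc')=O^{-1}c+R\,\Omega c'$. Let $\cE$ be the span of $\cE_0$ and of the functions \eqref{eq:words}, $n\geq0$. It is finite-dimensional and stable under every $T_\phi$.

The functions $f_H$ vanish at $w=0$, whereas the elements of $\cE_0$ do not depend on $w$. The span of the $f_H$ therefore meets $\cE_0$ only at $0$, and we can choose a complement of $\cE_0$ in $\cE$ that contains it. Let $z_1,\dots,z_k$ be a basis of this complement. Set $V^+=Z^k$, with the term-by-term action, and $z=(z_1,\dots,z_k)$.

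As $T_\phi z_i\in\cE$, there are real numbers $\alpha_{ij}$ and vectors $d_i^+,U_i^+\in Z$ with
\[
T_\phi z_i=\sum_j\alpha_{ij}z_j+d_i^++RU_i^+ .
\]
This is \eqref{eq:lifted}, with the block matrix $F^+=(\alpha_{ij}I_Z)$, which commutes with $G$.

Similarly $f_H=\sum_j\eta_jz_j$ for some real numbers $\eta_j$. Projecting this identity onto $\cY$ proves point 2. Projecting it onto $V$ and $B$, for $H=0$, gives linear maps $\pi_V,\pi_B$ commuting with $G$ such that $\pi_Vz(\chi)=x$ and $\pi_Bz(\chi)=RX$. The map $\pi(R,z)=(R,\pi_Vz,R^{-1}\pi_Bz)$ is a smooth left inverse of $\iota$, so $\iota$ is an embedding. It is a homomorphism for the law \eqref{eq:tfg}. This is clear for the first two components, and for the third we have, for all $z,z'\in V^+$,
\[
(R_1R_2)^{-1}\pi_B(z+R_1z')=R_2^{-1}\pi_Bz'+R_2^{-1}(R_1^{-1}\pi_Bz).
\]

It remains to check Def.~\ref{def:lift}. The map $\alpha(R,z)=(R,F^+z)$ is an endomorphism of $G\ltimes V^+$. Eq.~\eqref{eq:lifted} says that $\iota\circ\phi=\phi^+\circ\iota$ with
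\begin{equation}\label{eq:phiplus}
\phi^+(\gamma)=\gamma'\,\alpha(\gamma)\,\gamma'',\qquad \gamma'=(O,Od^+),\quad\gamma''=(\Omega,U^+),
\end{equation}
and every map of this form is group affine. As $H^+$ commutes with $G$, the formula $(R,z)\star b=H^+z+Rb$ defines an action on $\cY$. By point 2, $y=\iota(\chi)\star b$ and $Y=R^{-1}[b-H^+z(\chi)]=\iota(\chi)^{-1}\star b$. $\blacksquare$

\begin{rem}
For natural systems no vector needs to be added. With $z=(x,RX)$, Eq.~\eqref{eq:lifted} holds with
\[
F^+=\begin{pmatrix}O^{-1}F&O^{-1}C\\ \Omega\Gamma&\Omega\Phi\end{pmatrix},\qquad
d^+=\begin{pmatrix}O^{-1}d\\ \Omega u\end{pmatrix},\qquad
U^+=\begin{pmatrix}O^{-1}U\\ \Omega D\end{pmatrix},
\]
and natural outputs have $H^+=(H^x\;\,H^X)$. Then $\pi$ is an isomorphism and we recover \cite[Thm.~6]{BB22}. The overall factor $O$ in \eqref{eq:lifted} is borrowed from the treatment of the rotating earth in the supplementary material of \cite{BB22}.
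\end{rem}

\subsection{Necessity of the finite type condition}

We now show that, outside finite type, state independence fails even to first order. View $\theta$ in Def.~\ref{def:jac} as an $\RR^N$-valued differential form, and let $\cF$ be the real span of its $N$ components. In terms of pull-backs, \eqref{eq:jac} gives
\begin{equation}\label{eq:stable}
\phi^*\cF\subset\cF\quad\text{for every step }\phi.
\end{equation}
The following lemma is proved in Appendix~\ref{app:rigid}. It is a variant of the classical argument that bounds the dimension of the symmetry group of a parallelism \cite{Kob}.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $\theta$ be a smooth $\RR^N$-valued one-form on a manifold $\cX$, injective at each point, whose components span $\cF$. Let $S$ be a connected manifold, $s:S\to\cX$ a smooth map, and $\cP$ a finite-dimensional space of one-forms on $S$. Consider all smooth families $s_\varepsilon:S\to\cX$ such that $s_0=s$ and $s_\varepsilon^*\cF\subset\cP$ for all $\varepsilon$. Then their derivatives $\partial_\varepsilon s_\varepsilon|_{\varepsilon=0}$ span a space of dimension at most $\dim\cX+N\dim\cP$.
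\end{lem}

\begin{thm}\label{thm:converse}
A model with state-independent propagation Jacobians is of finite type.
\end{thm}

\paragraph{Proof}
We apply Lemma~\ref{lem:rigid} with $S=G$, $s(R)=(R,0)$ and $\cP=s^*\cF$.

The step with regime $\kappa$ and zero additive inputs satisfies $\phi\circ s=s\circ\sigma_\kappa$. By \eqref{eq:stable}, $\sigma_\kappa^*\cP\subset\cP$. As $\sigma_\kappa$ is a diffeomorphism and $\cP$ is finite-dimensional, $\sigma_\kappa^*\cP=\cP$.

Let $\Psi$ be the transition matrix of $\kappa_1,\dots,\kappa_n$, let $\sigma=\sigma_{\kappa_n}\circ\dots\circ\sigma_{\kappa_1}$, and let $c\in W$. Pick any regime $\kappa_0$. Let $\varphi_\varepsilon$ be the composition of $n+1$ steps with regimes $\kappa_0,\dots,\kappa_n$, where $(d,D)=\varepsilon c$ at the first step and all other additive inputs vanish. Then
\[
\varphi_\varepsilon\circ s=s_\varepsilon\circ\sigma\circ\sigma_{\kappa_0},\qquad\text{where}\quad
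s_\varepsilon(R)=\bigl(R,\;\varepsilon\,\Psi(\sigma^{-1}(R))\,c\bigr).
\]
Using \eqref{eq:stable} again,
\[
(\sigma\circ\sigma_{\kappa_0})^*s_\varepsilon^*\cF=s^*\varphi_\varepsilon^*\cF\subset\cP=(\sigma\circ\sigma_{\kappa_0})^*\cP,
\]
and so $s_\varepsilon^*\cF\subset\cP$. By the lemma, the functions $R\mapsto\Psi(\sigma^{-1}(R))c$, taken over all $c$ and all sequences of regimes, span a finite-dimensional space. Their entries belong to $\mathcal R$, and $R\mapsto\Psi(R)c$ is a translate of such a function. We conclude by \eqref{eq:transl}. $\blacksquare$

\medskip
The proof needs neither invertibility of the steps nor any regularity of $A_\phi$ in the inputs.

\subsection{Characterization of the systems with state-independent error}

The two theorems combine into our main result.

\begin{thm}\label{thm:main}
For a two-frames model over a connected Lie group, with free additive inputs as in Def.~\ref{def:model}, the following are equivalent:
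\begin{description}
\item[(a)] the model is of finite type;
\item[(b)] it has a lift $\chi\mapsto(R,z(\chi))$ to a two-frames group $G\ltimes V^+$;
\item[(c)] it has a lift to some Lie group;
\item[(d)] it has an error variable that propagates autonomously;
\item[(e)] it has state-independent propagation Jacobians.
\end{description}
\end{thm}

\paragraph{Proof}
Thm.~\ref{thm:lift} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is obvious. Under (c), $E=\iota(\hat\chi)^{-1}\iota(\chi)$ is an error variable, which a step maps to $\phi^+(Id)^{-1}\phi^+(E)$. This proves (d). Under (d), let $E_0$ be the value of $E$ on the diagonal, and let $\theta(\hat\chi)$ be the differential of $E(\hat\chi,\cdot)$ at $\hat\chi$. Differentiating the identity of Def.~\ref{def:error} gives \eqref{eq:jac} with $A_\phi=\mathrm D\psi_\phi(E_0)$. Finally, (e)$\Rightarrow$(a) is Thm.~\ref{thm:converse}. $\blacksquare$

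\section{Recognizing models of finite type}\label{sec:tests}

\subsection{Three sufficient conditions}

Of the six commutation relations that \cite{BB22} imposes on the dynamics, a suitable half is enough. None is needed when the two frames are coupled in one direction only.

\begin{thm}\label{thm:cases}
A model is of finite type in each of the following cases:
\begin{description}
\item[(a)] $\Gamma=0$ in all regimes, or $C=0$ in all regimes;
\item[(b)] in all regimes, $F$, $\Gamma$ and the action of $O$ on $V$ commute with $G$;
\item[(c)] in all regimes, $\Phi$, $C$ and the action of $\Omega$ on $B$ commute with $G$.
\end{description}
\end{thm}

\paragraph{Proof}
Write $R_k=PRQ$, where $P$ is a product of increments $O$ and $Q$ a product of increments $\Omega$.

In case (a), $\Psi$ is block triangular with constant diagonal blocks. Each term of its off-diagonal block contains exactly one factor $R_k^{\pm1}$. Its entries are therefore affine in the entries of $R^{\pm1}$.

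In case (b), $PRQ\,C=R\,(PQ\,C)$ and $(PRQ)^{-1}\Gamma=((PQ)^{-1}\Gamma)R^{-1}$. Hence
\[
M_\kappa(PRQ)=J(R)M_\kappa(PQ)J(R)^{-1},\qquad J(R)=\diag(R,I).
\]
In case (c), $PRQ\,C=(PQ\,C)R$ and $(PRQ)^{-1}\Gamma=R^{-1}((PQ)^{-1}\Gamma)$, so the same identity holds with $J(R)=\diag(I,R^{-1})$. In both cases $\Psi(R)=J(R)\Psi(Id)J(R)^{-1}$, and these functions span a space of dimension at most $m^2$. $\blacksquare$

\subsection{A test on traces}

Call a model \emph{decoupled} if it is a product $G_O\times G_\Omega\times\mathcal M$, where $O$ and $\Omega$ range over arbitrary subgroups $G_O,G_\Omega$ of $G$, and $(F,C,\Phi,\Gamma)$ over an arbitrary set $\mathcal M$. For such models only products of bounded length need be examined.

\begin{thm}\label{thm:trace}
A decoupled model is of finite type if and only if $\tr\Psi(R)$ is independent of $R$ for every transition matrix $\Psi$ of length at most $m^2$.
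\end{thm}

\paragraph{Proof}
Let $\cA$ be the real unital algebra of matrix-valued functions generated by the maps $R\mapsto M_\kappa(PRQ)$, with $P\in G_O$, $Q\in G_\Omega$ and $\kappa$ in the model. Every transition matrix is a word in these generators. Conversely, the word $M_{\kappa_n}(P_nRQ_n)\cdots M_{\kappa_1}(P_1RQ_1)$ equals $\Psi(P_1RQ_1)$ for a transition matrix $\Psi$ of length $n$: keep the same matrices and take $O_k=P_{k+1}P_k^{-1}$, $\Omega_k=Q_k^{-1}Q_{k+1}$ for $k<n$. By \eqref{eq:transl},
\begin{equation}\label{eq:alg}
\text{the model is of finite type}\iff\dim\cA<\infty.
\end{equation}

If $\dim\cA<\infty$, each $\Psi$ is annihilated by a nonzero real polynomial. The eigenvalues of $\Psi(R)$ then lie in a finite set, and so does $\tr\Psi(R)$. As $G$ is connected, this trace is constant.

For the converse we use the theorem of Razmyslov and Procesi \cite{Raz,Pro}: \emph{in characteristic zero, the trace of any word in generic $m\times m$ matrices is a polynomial in the traces of the words of length at most $m^2$.} Apply it to $\tr(S_0S_n\cdots S_1)$ and keep the terms of degree one in $S_0$. We obtain
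\[
\tr(S_0S_n\cdots S_1)=\sum_jt_j\tr(S_0\Pi_j).
\]
Here the $\Pi_j$ are words of length less than $m^2$ in $S_1,\dots,S_n$, possibly empty, and the $t_j$ are polynomials in the traces of words of length at most $m^2$ in the same matrices. As $S_0$ is arbitrary, $S_n\cdots S_1=\sum_jt_j\Pi_j$.

Now substitute generators of $\cA$ for $S_1,\dots,S_n$. By hypothesis the $t_j$ become constants. Hence $\cA$ is spanned by the words of length less than $m^2$. Their entries are polynomials of bounded degree in the entries of $R^{\pm1}$, so $\dim\cA<\infty$. $\blacksquare$

\medskip
When both frames rotate freely in 3D, finite type means that there is no feedback loop between them. To state this, let $G=SO(3)$ act term by term on $V=(\RR^3)^{N_1}$ and $B=(\RR^3)^{N_2}$. For a matrix $S\in\RR^{3\times3}$, also acting term by term, and an element of $\mathcal M$, set
\[
M^0=\begin{pmatrix}F&0\\0&\Phi\end{pmatrix},\qquad M^1(S)=\begin{pmatrix}0&SC\\S^T\Gamma&0\end{pmatrix}.
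\]

\begin{prop}
The model $SO(3)\times SO(3)\times\mathcal M$ is of finite type if and only if, for some $k$, every product of matrices of the forms $M^0$ and $M^1(S)$ with at least $k$ factors of the second form vanishes. The matrix $S$ and the element of $\mathcal M$ may change from one factor to the next.
\end{prop}

\paragraph{Proof}
We have $M_\kappa(R)=M^0+M^1(R)$. If the condition holds, every $\Psi$ is a polynomial of degree less than $k$ in $R$, and the model is of finite type.

Conversely, assume $\dim\cA<\infty$, see \eqref{eq:alg}. The Haar average of $P\in SO(3)$ is zero. Averaging $M_\kappa(PRQ)$ over $P$ thus shows that $M^0\in\cA$, and so $M^1(PRQ)\in\cA$. Rotations span $\RR^{3\times3}$, so this remains true for arbitrary matrices $P,Q$. Taking $P=\be_i\be_1^T$ and $Q=\be_1\be_j^T$, we find by linearity that $R_{11}M^1(S)\in\cA$ for all $S$. Hence $R_{11}^k\Pi\in\cA$ for each product $\Pi$ with exactly $k$ factors of the second form. Nonzero functions of this kind with distinct $k$ are linearly independent, so only finitely many $k$ can occur. $\blacksquare$

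\section{Observer design for models of finite type}\label{sec:obs}

We may now run the observers of \cite{BB19} on the group $G\ltimes V^+$ of Thm.~\ref{thm:lift}. As in \cite{BB22}, the outputs are either all fixed-frame or all body-frame. Given any maps $L_n:\cY\to G\ltimes V^+$, let
\begin{equation}\label{eq:observer}
\boxed{\begin{aligned}
\hat\gamma_{n|n-1}&=\phi_n^+(\hat\gamma_{n-1|n-1}),\\
\hat\gamma_{n|n}&=\hat\gamma_{n|n-1}\,L_n(\hat\gamma_{n|n-1}^{-1}\star y_n-b_n)&&\text{(fixed-frame outputs)},\\
\hat\gamma_{n|n}&=L_n(\hat\gamma_{n|n-1}\star Y_n-b_n)\,\hat\gamma_{n|n-1}&&\text{(body-frame outputs)}.
\end{aligned}}
\end{equation}
The estimate of the original state is $\hat\chi=\pi(\hat\gamma)$. The error is $E=\hat\gamma^{-1}\iota(\chi)$ in the fixed-frame case and $e=\iota(\chi)\hat\gamma^{-1}$ in the body-frame case. The next statement extends \cite[Thms.~7 and 8]{BB22} to all models of finite type.

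\begin{thm}\label{thm:observer}
For a model of finite type, the error of observer \eqref{eq:observer} evolves independently of the state and of the estimate, at propagation and at update. Its propagation is exactly linear in exponential coordinates. Its image under $\pi$ is the invariant error of \cite{BB22} between $\hat\chi$ and $\chi$.
\end{thm}

\paragraph{Proof}
The computation is that of \cite{BB19}. With the notation of \eqref{eq:phiplus}, propagation and update act as
\begin{align*}
E&\mapsto(\gamma'')^{-1}\alpha(E)\gamma'',& E&\mapsto L_n(E\star b_n-b_n)^{-1}E,\\
e&\mapsto\gamma'\alpha(e)(\gamma')^{-1},& e&\mapsto e\,L_n(e^{-1}\star b_n-b_n)^{-1}.
\end{align*}
The propagation maps are Lie group endomorphisms. Each therefore sends $\exp(\xi)$ to $\exp(A_n\xi)$, where $A_n$ is its differential at the identity. The last claim is point 3 of Thm.~\ref{thm:lift}. $\blacksquare$

\begin{rem}
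Choosing $L_n(\nu)=\exp(K_n\nu)$ with a Riccati gain gives an IEKF with state-independent Jacobians. The estimate $\hat\gamma$ is not constrained to stay in $\iota(\cX)$. Convergence thus depends on the observability of the lifted system, which does not follow from that of the original one. We make no general convergence claim.
\end{rem}

\section{Applications}\label{sec:appl}

\subsection{Inertial navigation with accelerometer bias and lever arm}

System \eqref{eq:ins}, \eqref{eq:insout} falls under case (a) of Thm.~\ref{thm:cases}, and a lift can be written by hand. For $j=1,2,3$, introduce the $3\times3$ matrices
\[
\Lambda^j=(b^a)_j\,R,\qquad \Xi^j=\ell_j\,R.
\]
Then $Rb^a=\sum_j\Lambda^j\be_j$ and $R\ell=\sum_j\Xi^j\be_j$, and the system becomes
\begin{equation}\label{eq:inslift}
\boxed{\begin{gathered}
R_n=R_{n-1}\Omega_n,\qquad\Lambda^j_n=\Lambda^j_{n-1}\Omega_n,\qquad\Xi^j_n=\Xi^j_{n-1}\Omega_n,\\
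v_n=v_{n-1}+\Delta t\Bigl(g+R_{n-1}a_n+\sum_j\Lambda^j_{n-1}\be_j\Bigr),\qquad p_n=p_{n-1}+\Delta t\,v_{n-1},\\
y=p+\sum_j\Xi^j\be_j\qquad\text{or}\qquad Y=R^T\Bigl(r-p-\sum_j\Xi^j\be_j\Bigr).
\end{gathered}}
\end{equation}

\begin{thm}\label{thm:ins}
For arbitrary $\Omega_n\in SO(3)$ and $a_n\in\RR^3$, system \eqref{eq:ins}, \eqref{eq:insout} embeds into the linear observed system \eqref{eq:inslift} on $SE_{20}(3)$, and the conclusions of Thm.~\ref{thm:observer} hold. Without the lever arm, the group is $SE_{11}(3)$.
\end{thm}

\paragraph{Proof}
Let $z$ consist of $v$, $p$ and the 18 columns of the matrices $\Lambda^j,\Xi^j$. Right multiplication by $\Omega_n$ forms scalar combinations of columns, so it commutes with term-by-term rotation. Hence \eqref{eq:inslift} has the form \eqref{eq:lifted} with $O=I$, and its output matrices commute with $SO(3)$. The map $\pi$ is given by $b^a=R^T\sum_j\Lambda^j\be_j$ and $\ell=R^T\sum_j\Xi^j\be_j$. The end of the proof of Thm.~\ref{thm:lift} and the proof of Thm.~\ref{thm:observer} then apply. $\blacksquare$

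\medskip
The result can be checked directly. In the GNSS case, let $E^R=\hat R^TR$ and $E^q=\hat R^T(q-\hat q)$ for $q=v,p,\Lambda^j,\Xi^j$. Propagation reads
\begin{equation}\label{eq:inserr}
\begin{aligned}
E^q&\mapsto\Omega_n^TE^q\Omega_n\qquad(q=R,\Lambda^j,\Xi^j),\\
E^v&\mapsto\Omega_n^T\Bigl[E^v+\Delta t\,(E^R-I)a_n+\Delta t\sum_jE^{\Lambda^j}\be_j\Bigr],\\
E^p&\mapsto\Omega_n^T[E^p+\Delta t\,E^v],
\end{aligned}
\end{equation}
and the innovation equals $E^p+\sum_jE^{\Xi^j}\be_j$. Neither the state nor the estimate appears. Moreover, the added variables do not create unobservable directions for generic motions, as proved in Appendix~\ref{app:obs}.

\begin{prop}\label{prop:obs}
There is an integer $n_0$ such that, for almost every input sequence $(\Omega_n,a_n)_{1\leq n\leq n_0}$, the linearization of \eqref{eq:inserr} is observable from the GNSS innovations at times $0,\dots,n_0$.
\end{prop}

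\subsection{Why the state must be enlarged}\label{sec:need}

One might hope that another group law on the original state space would suffice. To rule this out we use a weak notion, which allows the error to depend on time and on auxiliary variables of the filter, but takes the output into account.

\begin{dfn}[Trajectory-independent Jacobians]\label{def:traj}
Fix a sequence of steps $\phi_n$ and an output map $h$. The system has \emph{trajectory-independent Jacobians in dimension $N$} if there are matrices $A_n,H_n$ with the following property. For each trajectory $(\chi_n)_{n\geq0}$, there are injective linear maps $\theta_n:T_{\chi_n}\cX\to\RR^N$ and injective matrices $J_n$, depending arbitrarily on the trajectory, such that
\[
\theta_n\,\mathrm D\phi_n(\chi_{n-1})=A_n\theta_{n-1},\qquad J_n\,\mathrm Dh(\chi_n)=H_n\theta_n .
\]
\end{dfn}

The matrix $J_n$ is the derivative of the innovation with respect to the measurement. Linearizing the error equations of Thm.~\ref{thm:observer} shows that any smooth linear observed system on a Lie group of dimension $N$ has this property.

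Let $h_n$ be the map from $\chi_0$ to the $n$-th measurement, and let $\mathcal O_n=H_nA_n\cdots A_1$. The definition gives $J_n\mathrm Dh_n(\chi_0)=\mathcal O_n\theta_0(\chi_0)$, hence
\begin{equation}\label{eq:kernel}
\ker\mathrm Dh_n(\chi_0)=\ker\bigl(\mathcal O_n\,\theta_0(\chi_0)\bigr),
\end{equation}
where $\mathcal O_n$ does not depend on $\chi_0$.

\begin{prop}
Consider \eqref{eq:ins} without lever arm, with output $y=p$, $a_n=0$, and $\Omega_n=\Omega\neq I$ a fixed rotation about $\be_3$. This system does not have trajectory-independent Jacobians in dimension $12$. In particular, no Lie group law on its state space $SO(3)\times\RR^9$ makes it a linear observed system.
\end{prop}

\paragraph{Proof}
For $N=12$ the map $\theta_0$ is bijective. By \eqref{eq:kernel}, the dimension of $\bigcap_n\ker\mathrm Dh_n(\chi_0)$ would then be independent of $\chi_0$. Take $R_0=I$, and let $\delta\vartheta\in\RR^3$ be the attitude perturbation. This intersection is defined by $\delta p_0=\delta v_0=0$ and
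\[
\delta\vartheta\times\Omega^kb^a+\Omega^k\delta b^a=0\qquad(k\geq0).
\]
For $b^a=0$ it has dimension $3$. For $b^a=\be_1$, the equation $k=0$ determines $\delta b^a$ from $\delta\vartheta$. Subtracting the vertical components of the equations $k=0$ and $k=1$ gives $\delta\vartheta\cdot((\Omega\be_1-\be_1)\times\be_3)=0$. This is a nontrivial constraint, so the dimension is at most $2$. $\blacksquare$

\subsection{Anisotropic drag}

Let $x\in\RR^3$ be the velocity of an aerial vehicle, and $X$ the previous velocity resolved in the body frame. With a symmetric drag matrix $K$ that is not a multiple of $I$, consider
\[
R_n=R_{n-1}\Omega_n,\qquad x_n=Fx_{n-1}+d_n+R_{n-1}[U_n-KX_{n-1}],\qquad X_n=R_{n-1}^Tx_{n-1}.
\]
Here $O=I$, $C=-K$, $\Phi=0$ and $\Gamma=I$. The system is not natural, and the frames are coupled in both directions. For $F=I$, case (b) of Thm.~\ref{thm:cases} nevertheless provides a lift, for arbitrary $\Omega_n$.

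Now let $F$ be a rotation of angle $\beta\notin2\pi\mathbb Z$ about a unit vector $\mathbf n$, as produced by a Coriolis term. For the regime with $\Omega=I$,
\[
\tr M_\kappa(R)^3=\tr F^3-3\tr(FRKR^T)=\text{constant}-3(1-\cos\beta)\,\mathbf n^TRKR^T\mathbf n,
\]
which depends on $R$. By Thm.~\ref{thm:trace}, applied with trivial subgroups, no model containing this regime is of finite type. By Thm.~\ref{thm:main}, no such model has a lift.

\subsection{Inertial navigation with gyroscope bias}

We finally turn to the prototypical example of \cite{BB22}. It is system \eqref{eq:ins} with
\begin{equation}\label{eq:gyro}
\Omega_n=\exp\bigl(\Delta t\,(\omega_n+b^\omega)_\times\bigr),
\end{equation}
where $\omega_n$ is the gyroscope reading, $b^\omega$ is an unknown constant, and $(\cdot)_\times$ is the cross-product matrix. The frame increment now depends on the state, so Thm.~\ref{thm:main} does not apply. Lemma~\ref{lem:rigid} still does.

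\begin{thm}\label{thm:gyro}
Consider \eqref{eq:ins}, \eqref{eq:gyro} with state $(R,v,p,b^a,b^\omega)$, where $b^\omega$ ranges over an open ball centered at $0$, of any radius.
\begin{description}
\item[(a)] Fix any gyroscope reading $\omega$. The steps obtained as $a$ ranges over $\RR^3$ do not have state-independent propagation Jacobians. Hence no error variable propagates autonomously, and no immersion into a finite-dimensional Lie group makes the dynamics group affine. This remains true if $b^a$ is removed from the state.
\item[(b)] Fix the readings $\omega_n=0$, $a_n=-g$. Let the output be $p$, or a nonempty collection of landmark measurements $R^T(r-p)$, or both. Then the system does not have trajectory-independent Jacobians in any finite dimension.
\end{description}
\end{thm}

\paragraph{Proof}
(a) Write $\phi_a$ for the step with reading $a$, and $\Omega(b^\omega)$ for \eqref{eq:gyro}. Suppose \eqref{eq:jac} holds. Each $\phi_a$ is a diffeomorphism, so \eqref{eq:stable} gives $\phi_a^*\cF=\cF$, and $\phi_a^{-1}$ preserves $\cF$ as well. Apply Lemma~\ref{lem:rigid} with $S$ the state space, $s$ the identity, $\cP=\cF$, and the families
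\[
s_\varepsilon=\phi_0^{\,k-1}\circ\phi_{\varepsilon c}\circ\phi_0^{-k},\qquad k\geq1,\quad c\in\RR^3.
\]
The map $\phi_0^{-k}$ changes the attitude $R$ into $R\,\Omega(b^\omega)^{-k}$, and $\phi_0$ preserves a difference in velocity between two states with the same attitude and biases. The velocity component of $\partial_\varepsilon s_\varepsilon$ is therefore $\Delta t\,R\,\Omega(b^\omega)^{-k}c$.

It follows that the functions $b^\omega\mapsto\Omega(b^\omega)^{-k}$, $k\geq1$, span a finite-dimensional space. A single nonzero polynomial then annihilates $\Omega(b^\omega)^{-1}$ for all $b^\omega$. This is impossible, because the eigenvalue $\exp(i\Delta t\,\|\omega+b^\omega\|)$ takes infinitely many values on the ball. The argument does not use $b^a$. The other two claims follow from the implications (c)$\Rightarrow$(d)$\Rightarrow$(e) of Thm.~\ref{thm:main}, whose proofs hold for any family of steps and do not use the outputs.

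(b) For $j\geq j_0$, with $j_0$ large enough, let $\chi^j$ be the initial state with $R=I$, $v=p=b^a=0$ and $b^\omega=\frac{2\pi}{2^j\Delta t}\be_3$. Its attitude $R_n$ is a rotation about the vertical, so $R_na_{n+1}=-g$ and $v_n=p_n=0$ for all $n$. Identify the horizontal plane with $\mathbb C$. Then $R_n$ acts on it as multiplication by $\lambda_j^n$, where $\lambda_j=\exp(2\pi i/2^j)$.

Let $\delta^j$ be the tangent vector at $\chi^j$ whose only nonzero components are the horizontal vectors
\[
\delta v_0=\frac{\lambda_j-1}{\Delta t},\qquad\delta b^a=\frac{(\lambda_j-1)^2}{\Delta t^2}.
\]
The attitude is not perturbed, and induction on \eqref{eq:ins} gives
\[
\delta v_n=\frac{\lambda_j^n(\lambda_j-1)}{\Delta t},\qquad\delta p_n=\lambda_j^n-1.
\]
Each measurement is perturbed by $\delta p_n$ or by $-R_n^T\delta p_n$. So $\delta^j\in\ker\mathrm Dh_n(\chi^j)$ if and only if $2^j$ divides $n$.

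Suppose Def.~\ref{def:traj} holds, and set $q_j=\theta_0(\chi^j)\delta^j\in\RR^N$. By \eqref{eq:kernel}, for each $k\geq j_0$ the matrix $\mathcal O_{2^k}$ annihilates $q_{j_0},\dots,q_k$ but not $q_{k+1}$. The spans of these vectors thus increase strictly with $k$, which is impossible in $\RR^N$. $\blacksquare$

\medskip
Part (b) holds for error coordinates that vary with time or are discontinuous in the state. Some dependence of the Jacobians on the trajectory, as in the TFG-IEKF of \cite{BB22} with both biases, is therefore unavoidable.

\section{Conclusion}

For two-frames models over a connected group, with known frame increments and free additive inputs, finite type is exactly the condition under which an autonomous error exists. Two-frames groups suffice to realize it, provided vectors may be added to the state. The two inertial biases turn out to behave differently: the accelerometer bias can be handled exactly in 3D, while the gyroscope bias cannot. Our results are deterministic. The smallest dimension of a lift, and the accuracy of the lifted IEKF under noise, remain to be studied.

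\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

For a smooth vector field $\zeta$ along $s$, define an $\RR^N$-valued one-form on $S$ by
\[
(\mathcal D\zeta)(\tau)=\mathrm d\bigl(\theta(\zeta)\bigr)(\tau)+\mathrm d\theta(\zeta,\mathrm Ds\,\tau),\qquad\tau\in TS.
\]
The operator $\mathcal D$ is linear. If $\zeta=\partial_\varepsilon s_\varepsilon|_{\varepsilon=0}$, Cartan's formula gives $\mathcal D\zeta=\partial_\varepsilon(s_\varepsilon^*\theta)|_{\varepsilon=0}$. For the families of the lemma, $s_\varepsilon^*\theta$ lies in $\cP^N$. This space is finite-dimensional, hence closed under pointwise limits, and so $\mathcal D\zeta\in\cP^N$. It suffices now to show that $\dim\ker\mathcal D\leq\dim\cX$.

Let $\mathcal D\zeta=0$, and let $c(t)$ be a smooth path in $S$. Being injective, $\theta$ has a smooth left inverse $\theta^\dagger$. Along the path, $q=\theta(\zeta)$ satisfies the linear homogeneous differential equation
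\[
\dot q=-\mathrm d\theta\bigl(\theta^\dagger q,\;\mathrm Ds\,\dot c\bigr).
\]
If $\zeta$ vanishes at one point, it therefore vanishes along every path from that point, hence on the connected manifold $S$. So evaluation at a point is injective on $\ker\mathcal D$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:obs}}\label{app:obs}

Let $\xi^R,\xi^v,\xi^p\in\RR^3$ and $\xi^{\Lambda^j},\xi^{\Xi^j}\in\RR^{3\times3}$ be the components of the initial linearized error. For $S\in\RR^{3\times3}$, set
\[
\lambda(S)=\sum_j\xi^{\Lambda^j}S\be_j,\qquad\rho(S)=\sum_j\xi^{\Xi^j}S\be_j.
\]
Since $\lambda(\be_k\be_j^T)=\xi^{\Lambda^j}\be_k$, the map $\lambda$ vanishes only if all the $\xi^{\Lambda^j}$ do, and likewise for $\rho$.

Let $Q_n=\Omega_1\cdots\Omega_n$, and let $\eta_n$ be the linearized innovation at time $n$, in the absence of updates, multiplied by $Q_n$. Linearizing \eqref{eq:inserr} gives, for $n\geq1$,
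\[
\eta_{n+1}-2\eta_n+\eta_{n-1}=\Delta t^2\bigl[\xi^R\times Q_{n-1}a_n+\lambda(Q_{n-1})\bigr]+\rho(Q_{n+1}-2Q_n+Q_{n-1}).
\]
The rotations $Q$ span $\RR^{3\times3}$. So do the matrices $Q-I$, whose average is $-I$. As the $Q_n$, $n\geq1$, can be chosen freely, we may concatenate the following patterns. Assume that all the $\eta_n$ vanish.
\begin{enumerate}
\item Take $Q_{n-1}=Q_n=Q_{n+1}=Q$ and $a_n=0$, for nine rotations $Q$ spanning $\RR^{3\times3}$. This forces $\lambda=0$.
\item Take $Q_{n-1}=Q_n=Q_{n+1}=I$, once with $a_n=\be_1$ and once with $a_n=\be_2$. This forces $\xi^R=0$.
\item Take $Q_{n-1}=Q_n=I$ and $Q_{n+1}=Q$, for nine rotations such that the matrices $Q-I$ span $\RR^{3\times3}$. This forces $\rho=0$.
\end{enumerate}
Then $\eta_0=\eta_1=0$ gives $\xi^p=\xi^v=0$. The observability matrix thus has full column rank for one input sequence, of some length $n_0$. One of its maximal minors is a nonzero analytic function on the connected manifold $(SO(3)\times\RR^3)^{n_0}$, and its zero set has measure zero. $\blacksquare$

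\end{document}
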